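# Asymptotically exact steady-state error of stochastic gradient tracking over strongly-connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step-size, the $\mathcal S$-$\mathcal{AB}$ algorithm of Xin, Sahu, Khan and Kar drives the agents of a directed network into a neighborhood of the minimizer of a sum of smooth, strongly-convex costs. Their bound on this neighborhood stays above a positive constant however small the step-size is. We determine the worst-case mean-square size of the neighborhood, including its leading constant. It is obtained from one scalar equation that involves the centralized variance, the condition number, and an explicit noise level for each agent. The ratio of our upper and lower bounds tends to one as a normalized step-size tends to zero, uniformly in the number of agents, the weights and the condition number. The result therefore also covers regimes in which the network causes most of the error.

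## I. Introduction

Agents that learn from noisy gradients with a constant step-size keep fluctuating around the solution. The size of these fluctuations limits the attainable accuracy and decides whether cooperation pays off. Over directed networks, where doubly-stochastic weights may be unavailable, this size depends on how the weights carry each agent's noise to the others.

We study this question for the $\mathcal S$-$\mathcal{AB}$ algorithm [1], which mixes iterates with row-stochastic weights and tracks gradients with column-stochastic weights. The costs are $\mu$-strongly-convex and $l$-smooth, $\kappa=l/\mu$, and the noise variance is at most $\sigma^2$. Theorem 1 of [1] proves linear convergence to a neighborhood of the minimizer, but its bound on the limiting optimality gap is never below $24\sigma^2/\mu^2$ (Remark 1).

This paper makes three contributions, under the assumptions of [1]. (i) We show that the steady-state mean-square error is at most $(1+o(1))(Y+\frac1n\sum_is_i^2)$, where $Y$ solves
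$$\frac ZY+\frac{\kappa-1}{2n}\sum_{i=1}^n\left(\sqrt{1+s_i^2/Y}-1\right)=1 .$$
Here $Z$ is the leading-order error of centralized stochastic gradient descent and $s_i^2$ is the variance that the network adds at agent $i$. (ii) For every network, we construct costs and an oracle that attain this value up to a factor $1-o(1)$. (iii) We remove the factor $1/\kappa$ from the step-size condition of [1].

The noiseless algorithm is due to [2], [3]. For doubly-stochastic weights, [4] bounds the error by a centralized term plus a network term, and [5], [6] improve the latter. The closest work is [7], which treats a doubly-stochastic variant. It writes the disagreement as a convolution, bounds the error through the average energy of the kernel, and proves lower bounds of matching spectral order on particular families. It does not claim sharpness in $\kappa$. For row- and column-stochastic weights, [8] treats diminishing step-sizes, [9], [10] prove linear speedup for nonconvex costs, and [11] identifies the leading stochastic term over periodic networks. Expansions of the stationary bias and variance for a fixed problem appear in [12] and, for decentralized SGD, in [13]. To our knowledge, the worst-case network contribution was not known with its leading constant, even for doubly-stochastic weights.

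Several of our tools are borrowed. The convolution is analogous to that of [7], a corrected network average is used in [11], and the correlation between iterates and tracked noise is estimated in [8]. Weighting sector inequalities by multipliers follows [14]. Fitting a convex function to prescribed trajectories is the idea of [15], extended to stochastic methods in [16]. Lemma 4 uses the classical Schur test and Rubio de Francia iteration.

Section II sets up the problem. Section III states the lemmas, whose proofs are in the Appendix, and Section IV proves the main theorem. Section V works out two examples and Section VI concludes.

**Basic Notation:** We write $|\cdot|$ for the Euclidean norm and $\|v\|^2=\mathbb E|v|^2$ for a random $v\in\mathbb R^p$. A bold letter $\mathbf v=(v^1,\dots,v^n)$ stacks one vector per agent, and $n\times n$ matrices act on the agent index. A bar denotes the average over agents, with operations under it taken componentwise. For a positive $\omega\in\mathbb R^n$,
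$$\|\mathbf v\|^2=\frac1n\sum_i\|v^i\|^2,\qquad \|\mathbf v\|_\omega^2=\frac1n\sum_i\frac{\|v^i\|^2}{\omega_i}.$$
For a matrix, $\|M\|_2$ is the spectral norm and $\|M\|_{1,\infty}$ is the largest absolute row or column sum, so $\|M\|_2\le\|M\|_{1,\infty}\le\sqrt n\|M\|_2$. The letter $C$ denotes universal constants that may change from line to line.

## II. Problem formulation and Auxiliary Results

A network of $n\ge2$ agents minimizes $F=\frac1n\sum_if_i$ over $\mathbb R^p$, where $f_i$ is private to agent $i$.

**Assumption 1.** Every $f_i$ is $\mu$-strongly-convex.

**Assumption 2.** Every $\nabla f_i$ is $l$-Lipschitz.

**Assumption 3.** The directed communication graph is strongly-connected and has all self-loops.

**Assumption 4.** At time $k$, agent $i$ observes $g_k^i=g_i(x_k^i,\xi_k^i)$, where the $\xi_k^i$ are independent. Given $x_k^i$, the noise $\zeta_k^i=g_k^i-\nabla f_i(x_k^i)$ has mean zero and second moment at most $\sigma^2$.

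Let $\mathcal F_k$ be generated by the samples drawn before time $k$. The $\zeta_k^i$ are mutually orthogonal in mean square, and $\zeta^i_k$ is orthogonal to every $\mathcal F_k$-measurable vector.

We translate the minimizer to the origin, so $\|\mathbf x_k\|^2$ is the mean-square error per agent. We take $\sigma>0$ and $\kappa\ge2$, which can be arranged by increasing $\sigma$ and $l$. Put $l_\pm=(l\pm\mu)/2$, so that $l/4\le l_-\le l/2$, and $u_k^i=\nabla f_i(x_k^i)-\nabla f_i(0)$. Co-coercivity [17, Theorem 2.1.12] is equivalent to
$$|u_k^i-l_+x_k^i|\le l_-|x_k^i|.\tag{1}$$

### A. The $\mathcal S$-$\mathcal{AB}$ algorithm

Let $A$ be row-stochastic and $B$ column-stochastic, both positive exactly on the edges of the graph. From any deterministic $\mathbf x_0$ and $\mathbf y_0=\mathbf g_0$, the algorithm runs
$$\mathbf x_{k+1}=A\mathbf x_k-\alpha\mathbf y_k,\qquad \mathbf y_{k+1}=B\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k.\tag{2}$$
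As in [1], $A^t\to A_\infty=\mathbf 1\pi_r^\top$ and $B^t\to B_\infty=\pi_c\mathbf 1^\top$, and $h_r,h_c$ are the ratios of the largest to the smallest entry of $\pi_r,\pi_c$. We set
$$c=\pi_r^\top\pi_c,\qquad\gamma=nc\,\alpha,\qquad\rho=1-\gamma\mu/2 .$$

### B. Auxiliary Results

Lemma 1 of [1] and the norm relations stated with it provide contraction factors $\sigma_A,\sigma_B<1$ such that
$$\|A^t-A_\infty\|_2\le\sqrt{h_r}\,\sigma_A^t,\quad\|B^t-B_\infty\|_2\le\sqrt{h_c}\,\sigma_B^t,\quad\|A_\infty\|_2\le\sqrt{h_r},\quad\|B_\infty\|_2\le\sqrt{h_c}.$$
The response of (2) to a single gradient is described by
$$Q_t=\sum_{m=0}^tA^{t-m}B^m,\quad Q_{-1}=0,\qquad H_t=Q_t-Q_{t-1},\qquad R_t=H_t-c\mathbf 1\mathbf 1^\top .$$

**Lemma 1.** Let $\Lambda_2=\frac{12\sqrt{h_rh_c}}{(1-\sigma_A)(1-\sigma_B)}$ and $\lambda_2=\frac{1+\max\{\sigma_A,\sigma_B\}}2$. Then
$$\|R_t\|_2\le\Lambda_2(1-\lambda_2)\lambda_2^t,\qquad\sum_t\|R_t\|_2\le\Lambda_2/3,\qquad nc\le\Lambda_2/12.$$

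Fix any $\Lambda$ and $\lambda\in(0,1)$ with
$$\|R_t\|_{1,\infty}\le\Lambda(1-\lambda)\lambda^t\qquad(t\ge0).\tag{3}$$
By Lemma 1, $\Lambda=\sqrt n\Lambda_2$ is always possible. Since $R_0=I-c\mathbf 1\mathbf 1^\top$, we have $\Lambda\ge1$.

**Lemma 2.** The iterates satisfy
$$\begin{aligned}\mathbf x_k&=\mathbf 1z_k+\mathbf e_k+\mathbf d_k+\mathbf v_k,&z_{k+1}&=z_k-\gamma(\bar u_k+\bar\zeta_k),\\ \mathbf e_k&=-\alpha\sum_{t<k}R_t\boldsymbol\zeta_{k-1-t},&\mathbf d_k&=-\alpha\sum_{t<k}R_t\mathbf u_{k-1-t},\end{aligned}\tag{4}$$
with deterministic $z_0$ and $\mathbf v_k$. For any $\lambda<1$ with $R_t=O(\lambda^t)$, we have $\mathbf v_k=O(\lambda^k)$. If $\mathbf x_0=0$ and all $\nabla f_i(0)=0$, then $z_0=0$ and $\mathbf v_k=0$.

Thus $z_k$ moves like a centralized iterate with step-size $\gamma$, and $\mathbf e_k$ is the fluctuation added by the network. Define
$$Z=\frac{\gamma\sigma^2}{2\mu n},\qquad s_i^2=\alpha^2\sigma^2\sum_{t\ge0}\sum_jR_t(i,j)^2,\qquad S=\overline{s^2}.\tag{5}$$
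Orthogonality gives $\|e_k^i\|\le s_i$, and the term $t=0$ gives $s_i^2\ge\alpha^2\sigma^2/2$. Let $Y>Z$ be the solution of
$$\frac ZY+\frac{\kappa-1}{2n}\sum_i\left(\sqrt{1+s_i^2/Y}-1\right)=1,\qquad\text{and put}\quad\mathcal E=Y+S.\tag{6}$$
The solution exists and is unique because the left side decreases strictly from a value above $1$ at $Y=Z$ to $0$. With $\omega_i^*=\sqrt{1+s_i^2/Y}$, we have $s_i^2/\omega_i^*\le2Y(\omega^*_i-1)$, so (6) yields
$$l_-(\overline{\omega^*}-1)=\mu(1-Z/Y),\qquad\kappa\,\overline{s^2/\omega^*}\le8Y.\tag{7}$$

## III. Convergence analysis

We apply (1) with a separate multiplier $1/\omega_i$ at each agent. Call $\omega\in[1,\infty)^n$ *admissible with gain $G$* if $l_-(\bar\omega-1)\le\frac43\mu$ and, for some $\lambda\in(0,1)$,
$$\|R_t\|_2\le G(1-\lambda)\lambda^t,\qquad\Big\|\sum_tR_t\mathbf w_t\Big\|_\omega^2\le G^2(1-\lambda)\sum_t\lambda^t\|\mathbf w_t\|_\omega^2\tag{8}$$
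for all $t$ and all finite sequences $\mathbf w_t$. The gain may always be increased. For such $\omega$, set
$$\beta=2\mu-l_-\overline{(\omega-1)^2/\omega}\in\left[\tfrac23\mu,2\mu\right],\qquad Y_\omega=\frac{2\mu Z+l_-\overline{s^2/\omega}}\beta\ge Z.\tag{9}$$

The first lemma allows a defect in (1), so that it can also be used for the lower bound.

**Lemma 3.** There is a universal $\nu_0>0$ with the following property. Let $\omega$ be admissible with gain $G$, and let $\nu=\alpha lG\le\nu_0$. Let $z_k,\mathbf x_k,\mathbf u_k,\mathbf v_k$ be any square-integrable, $\mathcal F_k$-measurable sequences that satisfy (4), with $\sigma=0$ allowed, and
$$\|u_k^i-l_+x_k^i\|^2\le l_-^2\left(\|x_k^i\|^2+\eta_{k,i}\right),\qquad\eta_{k,i}\ge0.\tag{10}$$
Let $N_k>0$ satisfy $N_{k+1}\ge\rho N_k$, $N_0\ge\|z_0\|^2$ and
$$N_k\ge\|\mathbf v_k\|^2+\overline{\eta_k}+\kappa\left(\|\mathbf v_k\|_\omega^2+\overline{\eta_k/\omega}\right).$$
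Then $\|\mathbf x_k\|^2\le(1+C\nu)(Y_\omega+S)+CN_k/\nu$ for all $k$.

The best multipliers are given by $\omega^*$, but their gain may be large. The next lemma provides substitutes.

**Lemma 4.** Let $0<\theta\le1/4$.

1. Some $\omega\ge\omega^*$ is admissible with gain $\Lambda/\sqrt\theta$ and has $Y_\omega\le(1+2\theta)Y$.
2. Some $\omega$ is admissible with gain $\Lambda_2\sqrt{\kappa/\theta}$ and has $Y_\omega\le Y+\theta S$.
3. The vector $\omega=\mathbf 1$ is admissible with gain $\Lambda_2$ and has $Y_\omega=Z+\frac{\kappa-1}4S$.

We turn to the lower bound. Let $D$ be the diameter of the graph, and let
$$\epsilon=\alpha l\Lambda,\qquad\delta=\epsilon\left(1+\kappa^{-1}\ln\Lambda\right).$$
For the rest of this section, $\delta$ is below a small universal constant. We first build an oracle whose noise directions record the past.

**Lemma 5.** For every even $N>D$ there are an integer $N'>N$, finite-dimensional spaces $U,U'$, a number $\tau\in[\mu,l]$, and a noise rule on $U\oplus U'$ satisfying Assumption 4, such that the following holds for all costs $f_i(x,x')=\varphi_i(x)+\frac\tau2|x'|^2$ when $\mathbf x_0=0$.

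Time is divided into epochs of length $N'$. At local time $m$ of an epoch, the $U$-component of the noise of agent $j$ is zero if $m\ge N$, and otherwise equals
$$\sqrt{1-\epsilon}\;\sigma\,\iota_m^j\;\phi(j,m,\mathcal I_m).\tag{11}$$
Here the $\iota_m^j$ are independent fair signs, drawn afresh in every epoch, $\mathcal I_m$ lists the signs of all agents at local times up to $m-D-1$, and the vectors $\phi(j,m,\mathcal I)$ are orthonormal.

In what follows, $\boldsymbol\zeta_k$ and $\mathbf e_k$ refer to the $U$-component. Put $b_i^*=l_+-l_-\omega_i^*$. By (7), its average is $b=\mu Z/Y$. Define a reference trajectory by $\tilde z_0=0$ and
$$\tilde x_k^i=\tilde z_k+e_k^i,\qquad\tilde u_k^i=b^*_i\tilde z_k+l_+e_k^i,\qquad\tilde z_{k+1}=\tilde z_k-\gamma\left(\overline{\tilde u_k}+\bar\zeta_k\right).\tag{12}$$
Along it, agent $i$ pulls on the common error with strength $b_i^*<\mu$, which may even be negative. The last lemma shows that fixed strongly-convex costs can nearly do this. Call a time *good* if its local time lies in $[N/2,N]$.

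**Lemma 6.** For all large $N$, there are $\mu$-strongly-convex, $l$-smooth functions $\varphi_i$ on $U$ with $\nabla\varphi_i(0)=0$ such that, at good times, for all signs and all $x\in U$,
$$|\nabla\varphi_i(x)-\tilde u_k^i-l_+(x-\tilde x_k^i)|^2\le l_-^2\left(|x-\tilde x_k^i|^2+\eta_i\right),\qquad\eta_i=C\delta\left(s_i^2+\omega_i^*Z/\kappa\right).\tag{13}$$
At other times, (13) holds with $\eta_i$ replaced by $C_1(1+|x-\tilde x^i_k|)$, where $C_1$ is independent of $k$ and $N$. Moreover, $\|\tilde z_k\|^2\le2Y$ at all times, and $\|\tilde{\mathbf x}_k\|^2\ge(1-C\epsilon)\mathcal E$ at good times.

## IV. Main Result

**Theorem 1.** There are universal constants $\epsilon_0,C>0$ such that the following holds for every network satisfying Assumption 3, all weights $A,B$, and all $\kappa\ge2$. Let $\mathcal E$ be given by (6).

(a) If $\epsilon_1=\alpha l\min\{\Lambda,\sqrt\kappa\Lambda_2\}\le\epsilon_0$, then under Assumptions 1–4, from any initial point,
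$$\|\mathbf x_k\|^2\le\left(1+C\epsilon_1^{2/3}\right)\mathcal E+O(\rho^k).$$

(b) If $\delta=\alpha l\Lambda(1+\kappa^{-1}\ln\Lambda)\le\epsilon_0$, then there are a dimension $p$, costs and an oracle satisfying Assumptions 1–4 for which, from $\mathbf x_0=0$,
$$\limsup_{k\to\infty}\|\mathbf x_k\|^2\ge\left(1-C\sqrt\delta\right)\mathcal E .$$

(c) If only $\alpha l\Lambda_2\le\epsilon_0$, then under Assumptions 1–4, from any initial point,
$$\|\mathbf x_k\|^2\le(1+C\alpha l\Lambda_2)\left(Z+\tfrac{\kappa+3}4S\right)+O(\rho^k).$$

The constants in $O(\rho^k)$ are independent of $k$. In particular, for $\delta\le\epsilon_0$, the supremum $\mathcal E^\star$ of $\limsup_k\|\mathbf x_k\|^2$ over all problems on the given network satisfies
$$|\mathcal E^\star/\mathcal E-1|\le C\sqrt\delta .$$

*Proof.* By (1) and Lemma 2, Lemma 3 applies to the iterates with $\eta=0$ and $N_k$ a large multiple of $\rho^k$. Here we use $\lambda\le\rho$, which follows from (14) below. For (c), take the weights of Lemma 4(3). For (a), take those of Lemma 4(1) or 4(2) with $\theta=\epsilon_1^{2/3}$. Then $\nu=\epsilon_1^{2/3}$ and $Y_\omega+S\le(1+2\theta)\mathcal E$.

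For (b), use the instance of Lemmas 5 and 6. It suffices to bound the $U$-component of the iterates, which we again call $\mathbf x_k$. Subtracting (12) from (4) shows that the differences $z_k-\tilde z_k$, $\mathbf x_k-\tilde{\mathbf x}_k$, $\mathbf u_k-\tilde{\mathbf u}_k$ satisfy (4) with no noise, zero initial value, and
$$\mathbf v_k=-\alpha\sum_{t<k}R_t\tilde{\mathbf u}_{k-1-t}.$$

Take $\omega\ge\omega^*$ from Lemma 4(1) with $\theta=1/4$. We have $|b_i^*|\le l\omega_i^*$, $Y\overline{\omega^{*2}}=\mathcal E$ and $b_i^{*2}/\omega_i^*\le\mu^2+l_-^2(\omega_i^*-1)$. With (7), these give
$$\|\tilde{\mathbf u}_k\|^2\le Cl^2\mathcal E,\qquad\|\tilde{\mathbf u}_k\|^2_\omega\le C\mu lY.$$
Hence (8) yields $\|\mathbf v_k\|^2+\kappa\|\mathbf v_k\|_\omega^2\le C\epsilon^2\mathcal E$.

By (13), the differences satisfy (10). At good times, (7) gives $\bar\eta+\kappa\,\overline{\eta/\omega}\le C\delta\mathcal E$. At other times, the defect is bounded independently of $k$ and $N$, because Lemma 3 with $N_k\equiv1$ bounds $\|\mathbf x_k\|$ and Lemma 6 bounds $\|\tilde{\mathbf x}_k\|$. We may therefore take
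$$N_k=C\delta\mathcal E+C_2\rho^{k-k^-},$$
where $k^-\le k$ is the latest time that is not good and $C_2$ is independent of $N$.

Apply Lemma 3 to the differences, with noise level zero and with the gain increased so that $\nu=\nu_0$. At local time $N$ of every epoch, it gives
$$\|\mathbf x_k-\tilde{\mathbf x}_k\|^2\le C\delta\mathcal E+CC_2\rho^{N/2}.$$
For large $N$ the last term is at most $\delta\mathcal E$. Since $\|\tilde{\mathbf x}_k\|^2\ge(1-C\epsilon)\mathcal E$ at these infinitely many times, the triangle inequality proves (b). ∎

**Remark 1 (comparison with [1]).** In the notation of [1], the second and third rows of its linear system show that its bound on the optimality gap is at least
$$\frac{a_6b_3}{a_5}=\frac{24h_c|\pi_r|^2\sigma^2}{\mu^2nc^2}\ge\frac{24\sigma^2}{\mu^2}.$$
Its optimality gap and consensus error add up to $\sum_i[\pi_r]_i\|x_k^i\|^2\le h_r\|\mathbf x_k\|^2$, whose limit superior is $O(\alpha)$ by Theorem 1. Its contraction factor is at least the diagonal entry $1-a_5\alpha=\rho$, so nothing is lost in the rate.

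The second step-size bound in [1, Theorem 1] is printed with $\sqrt{1-\sigma_B^2}$, where its derivation supports $1-\sigma_B^2$. The printed form cannot hold. For two agents with $f_i=lx^2/2$ and symmetric $A=B$ having eigenvalue $-\varsigma$, the characteristic polynomial $(q+\varsigma)^2+\alpha l(q-1)$ has a root below $-1$ once $\alpha l>(1-\varsigma)^2/2$. After this correction, the condition of [1] implies $\alpha l\kappa\Lambda_2\le1/3$. The range in (c) is larger by a factor of order at least $\kappa$.

**Remark 2.** We have not optimized $\epsilon_0$, so we add an explicit bound on the whole range $\alpha l\kappa\Lambda_2\le1/3$. Put $\mathbf r_k=\mathbf x_k-\mathbf 1z_k$. Lemma 1 and inequality (17) below, with $\omega=\mathbf 1$, give
$$\|z_{k+1}\|^2\le(1-\gamma\mu)\|z_k\|^2+\gamma\mu\left(2Z+\kappa\|\mathbf r_k\|^2+\|\mathbf x_k\|^2/36\right).$$
With $X=\limsup\|\mathbf x_k\|$, Lemmas 1 and 2 give $\limsup\|\mathbf r_k\|\le\sqrt S+X/(9\kappa)$. The same estimates for running maxima show that $X<\infty$. Thus $X\le\sqrt{2Z}+2\sqrt{\kappa S}+\frac7{18}X$, and $X^2\le17(Z+\kappa S)$. This argument does not need $\kappa\ge2$.

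## V. Examples

Both examples are analytic. Write $J=\mathbf 1\mathbf 1^\top/n$, and let $\asymp$ denote equality up to universal constants.

**The directed ring.** Let $A=B=(I+P)/2$, with $P$ the cyclic shift. All $s_i$ are equal, and (6) becomes
$$(\kappa Y-Z)(Y-Z)=\tfrac14(\kappa-1)^2SY .$$
On $\mathbf 1^\perp$, the circulant $R_t$ has eigenvalues $(t+1)w_j^t-tw_j^{t-1}$, where $w_j=(1+e^{2\pi\mathrm ij/n})/2$. Their squared moduli sum over $t$ to $2|1-w_j|^2/(1-|w_j|^2)^3=2\csc^4(\pi j/n)$; compare [7, Lemma 4]. Hence
$$Z=\frac{\alpha\sigma^2}{2\mu n},\qquad S=\frac{2(n^2-1)(n^2+11)}{45n}\,\alpha^2\sigma^2 .$$
For $j\le n/2$, these eigenvalues have modulus at most $C(n/j)e^{-t/n^2}$. Their $\ell_2$ norm bounds $\|R_t\|_{1,\infty}$, so we may take $\Lambda\le Cn^3$.

Let $n\to\infty$ with $\alpha ln^3\ln n\to0$. By Theorem 1, the ring is asymptotically as accurate as the centralized method if and only if $\alpha ln^4\to0$. If instead $\alpha ln^4\to\infty$, then
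$$\mathcal E^\star\sim\frac{(\kappa+1)^2}{90\kappa}\,n^3\alpha^2\sigma^2 .$$

**Unequal noise levels.** Let $\kappa$ be a large integer, $n=2\kappa^4$, $\theta=\kappa^{-3}$ and $\alpha l=\kappa^{-4}$. Let $P$ swap $\kappa^2$ disjoint pairs of agents and fix the others. Take $A=(1-\theta)P+\theta J$ and $B=J$. Then $R_0=I-J$ and
$$R_t=(1-\theta)^{t-1}\left[(1-\theta)P^t-P^{t-1}+\theta J\right]\qquad(t\ge1).$$
So $\Lambda=4\kappa^3$ satisfies (3), and $\delta\to0$.

In units of $\alpha^2\sigma^2$, we have $s_i^2\asymp\kappa^3$ at swapped agents, $s_i^2\asymp1$ elsewhere, and $Z\asymp S\asymp\kappa$. Since $\sqrt{1+y^2}-1\le\min\{y,y^2\}$, the left side of (6) is below one at $Y=C\kappa$. Therefore $\mathcal E^\star\asymp\kappa$, whereas $Z+\kappa S\asymp\kappa^2$. The usual form of bound, a centralized term plus $\kappa$ times the average network variance, can thus overestimate the worst case by a factor of order $\kappa$.

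## VI. Conclusions

Equation (6) gives the worst-case steady-state error of $\mathcal S$-$\mathcal{AB}$ on every strongly-connected network, with a relative error that vanishes uniformly with the normalized step-size. The matching instance uses a large dimension and noise that depends on the iterate and on time, as Assumption 4 permits. For a fixed dimension, or for additive i.i.d. noise, our upper bounds remain valid but we do not claim that they are attained. We also do not claim that the exponents $2/3$ and $1/2$ in the relative errors are optimal.

## Appendix

### Proof of Lemma 1

Put $\Delta_0=I$ and $\Delta_m=B^m-B^{m-1}$. Then $H_t=\sum_{m\le t}A^{t-m}\Delta_m$ and $\sum_{m\le t}\Delta_m=B^t$. Since $A_\infty B_\infty=c\mathbf 1\mathbf 1^\top$, we get $nc\le\sqrt{h_rh_c}$ and
$$R_t=A_\infty(B^t-B_\infty)+\sum_{m=0}^t(A^{t-m}-A_\infty)\Delta_m .$$
Therefore
$$\|R_t\|_2\le\sqrt{h_rh_c}\Big(\sigma_A^t+\sigma_B^t+2\sum_{m=1}^t\sigma_A^{t-m}\sigma_B^{m-1}\Big).$$
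The sum of this bound over $t$ is at most $\Lambda_2/3$. With $\varsigma=\min\{\sigma_A,\sigma_B\}$, the inner sum is at most $\lambda_2^t/(\lambda_2-\varsigma)\le2\lambda_2^t/(1-\varsigma)$. Hence $\|R_t\|_2\le6\sqrt{h_rh_c}\,\lambda_2^t/(1-\varsigma)=\Lambda_2(1-\lambda_2)\lambda_2^t$. ∎

### Proof of Lemma 2

Induction in (2) gives $\mathbf y_k=\sum_{m\le k}\Delta_m\mathbf g_{k-m}$, and so
$$\mathbf x_k=A^k\mathbf x_0-\alpha\sum_{t<k}H_t\mathbf g_{k-1-t}.$$
Write $\mathbf g_k=\mathbf g^*+\mathbf u_k+\boldsymbol\zeta_k$, where $\mathbf g^*$ stacks the $\nabla f_i(0)$ and $\mathbf 1^\top\mathbf g^*=0$. Substituting $H_t=c\mathbf 1\mathbf 1^\top+R_t$ gives (4), provided that
$$\mathbf 1z_0+\mathbf v_k=A^k\mathbf x_0-\alpha\sum_{t<k}R_t\mathbf g^*=A^k\mathbf x_0-\alpha Q_{k-1}\mathbf g^*.$$
Since $B^m\mathbf g^*$ decays geometrically, the right side tends to $A_\infty(\mathbf x_0-\alpha\sum_mB^m\mathbf g^*)$. This limit has equal components, and we define it to be $\mathbf 1z_0$.

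Finally, $Q_t=A^t+Q_{t-1}B$ implies $A^t-A^{t-1}=R_t-R_{t-1}B$. Thus $A^k-A_\infty=O(\lambda^k)$, and so $\mathbf v_k=O(\lambda^k)$. ∎

### Proof of Lemma 3

We have $G(1-\lambda)\ge\|R_0\|_2=\max\{1,|nc-1|\}\ge nc/2$. For $\nu\le1/4$, it follows that
$$\gamma l\le2\nu(1-\lambda),\qquad(1-\lambda)\sum_{t\ge0}\lambda^ty^{-t-1}\le2\quad\text{for }1-\gamma l\le y\le1.\tag{14}$$

Put $M_k=Y_\omega+S+N_k/\nu^2$ and fix a horizon $K$. Let $\Xi\ge1$ be the least number such that $\|z_k\|^2$ and $\|\mathbf x_k\|^2$ are at most $W_k=\Xi M_k$ for all $k\le K$. Note that $W_{k-t}\le\rho^{-t}W_k$. All times below are at most $K$.

**Unweighted bounds.** By (10), $\|\mathbf u_k\|\le2l\sqrt{W_k}$. Then (8) and (14) give
$$\|\mathbf d_k+\mathbf v_k\|\le5\nu\sqrt{W_k}.\tag{15}$$

**Bounding the correlation of $z_k$ and $\mathbf e_k$.** Let $a\in\mathbb R^n$ and $\hat a=(\overline{a^2})^{1/2}$. Write $\overline{ae_k}=\sum_{t<k}\chi_t$ with $\chi_t=-\frac\alpha na^\top R_t\boldsymbol\zeta_{k-1-t}$. These terms are orthogonal, and
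$$\|\chi_t\|\le\alpha G(1-\lambda)\lambda^t\hat a\sigma/\sqrt n .$$
Expand $z_k=z_0-\gamma\sum_{m<k}(\bar u_{k-1-m}+\bar\zeta_{k-1-m})$. The vector $\chi_t$ is orthogonal to $z_0$, to $\bar\zeta_{k-1-m}$ for $m\ne t$, and to $\bar u_{k-1-m}$ for $m\ge t$. Hence
$$\begin{aligned}|\mathbb E\langle z_k,\overline{ae_k}\rangle|&\le\frac{\gamma\sigma}{\sqrt n}\sum_t\|\chi_t\|+\gamma\sum_m\|\bar u_{k-1-m}\|\Big\|\sum_{t>m}\chi_t\Big\|\\&\le\frac{2\nu\hat aZ}\kappa+4\nu\hat a\sqrt{\frac{2\gamma\mu ZW_k}{1-\lambda}}\le\frac{6\nu\hat aW_k}{\sqrt\kappa},\end{aligned}\tag{16}$$
where we used $\gamma\sigma^2/n=2\mu Z$, (14) and $Z\le W_k$.

**One step of $z_k$.** Define
$$a_i=l_+-l_-/\omega_i,\quad b_i=l_+-l_-\omega_i,\quad\mathbf r_k=\mathbf e_k+\mathbf d_k+\mathbf v_k,\quad q_k^i=u_k^i-b_iz_k-l_+r_k^i .$$
Then $\bar a+\bar b=\beta$ and $q_k^i=(u_k^i-l_+x_k^i)+l_-\omega_iz_k$. Expand $\|q_k^i\|^2$ from the last expression, apply (10), divide by $l_-\omega_i$, and average over $i$. The result is
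$$-2\mathbb E\langle z_k,\bar u_k\rangle\le-\beta\|z_k\|^2-2\mathbb E\langle z_k,\overline{ar_k}\rangle+l_-\|\mathbf r_k\|_\omega^2+l_-\overline{\eta_k/\omega}-\frac2l\|\mathbf q_k\|_\omega^2.\tag{17}$$

We have $\omega_ia_i^2\le2\mu^2\omega_i+2l_-^2(\omega_i-1)$ and $b_i^2/\omega_i\le\mu^2+l_-^2(\omega_i-1)$. Admissibility and (9) therefore give
$$\bar\omega\le4,\qquad\overline{\omega a^2}+\overline{b^2/\omega}\le C\mu l,\qquad l\|\mathbf e_k\|_\omega^2\le8\mu W_k.\tag{18}$$
By (16) and (18), $|\mathbb E\langle z_k,\overline{ae_k}\rangle|\le C\nu\mu W_k$. By Cauchy–Schwarz and (18), the terms of (17) that contain $\mathbf d_k+\mathbf v_k$ total at most
$$C\sqrt{\mu lW_k}\,\|\mathbf d_k+\mathbf v_k\|_\omega+l\|\mathbf d_k+\mathbf v_k\|_\omega^2\le C\nu\mu W_k+\frac{Cl}\nu\|\mathbf d_k\|_\omega^2 .$$
Here we used $l\|\mathbf v_k\|_\omega^2\le\nu^2\mu W_k$. The same bound holds for $l_-\overline{\eta_k/\omega}$.

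Insert these estimates into
$$\|z_{k+1}\|^2\le\|z_k\|^2-2\gamma\mathbb E\langle z_k,\bar u_k\rangle+\gamma^2\|\bar u_k\|^2+2\gamma\mu Z .$$
Using $\|\bar u_k\|^2\le\bar\omega\|\mathbf u_k\|_\omega^2$ and $2\mu Z+l_-\|\mathbf e_k\|^2_\omega\le\beta Y_\omega$, we obtain
$$\begin{aligned}\|z_{k+1}\|^2-Y_\omega\le{}&(1-\gamma\beta)(\|z_k\|^2-Y_\omega)\\&+\gamma\Big[C\nu\mu W_k+\frac{Cl}\nu\|\mathbf d_k\|_\omega^2+\frac{8\nu}l\|\mathbf u_k\|_\omega^2-\frac2l\|\mathbf q_k\|_\omega^2\Big].\end{aligned}\tag{19}$$

**Summing over time.** For a sequence $\psi$, let $\Sigma[\psi]=\gamma\sum_{j<k}(1-\gamma\beta)^{k-1-j}\psi_j$. Since $\beta\ge\frac23\mu$, we have $\Sigma[W]\le6W_k/\mu$. By (8), an exchange of sums, and (14),
$$l^2\,\Sigma[\|\mathbf d\|_\omega^2]\le2\nu^2\,\Sigma[\|\mathbf u\|_\omega^2].$$
The definition of $\mathbf q_j$ and (18) give $\|\mathbf u_j\|_\omega^2\le C(\|\mathbf q_j\|_\omega^2+\mu lW_j+l^2\|\mathbf d_j\|_\omega^2)$. For small $\nu_0$, the last two inequalities imply
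$$\Sigma[\|\mathbf u\|_\omega^2]\le C\,\Sigma[\|\mathbf q\|_\omega^2]+ClW_k.$$
Unrolling (19), and using $(1-\gamma\beta)^k\|z_0\|^2\le N_k\le\nu^2W_k$, now yields
$$\|z_k\|^2\le Y_\omega+C\nu W_k+\frac{C\nu-2}l\Sigma[\|\mathbf q\|_\omega^2]\le Y_\omega+C\nu W_k .$$

By (16) with $a=\mathbf 1$, we get $\|\mathbf 1z_k+\mathbf e_k\|^2\le Y_\omega+S+C\nu W_k$. By (15), the same bound holds for $\|\mathbf x_k\|^2$ with a larger $C$. Minimality of $\Xi$ gives $\Xi\le1+C\nu\Xi$, so $\Xi\le2$ for small $\nu_0$. Since $K$ was arbitrary, the lemma follows. ∎

### Proof of Lemma 4

From (7), (9) and $s_i^2+Y=Y\omega_i^{*2}$, direct substitution gives
$$Y_\omega=Y+\frac{l_-Y}\beta\,\overline{(\omega-\omega^*)^2/\omega}.\tag{20}$$

(1) Let $P(i,j)=\Lambda^{-1}\sum_t|R_t(i,j)|$. By (3), its row and column sums are at most one. Set
$$\omega=\mathbf 1+\sum_{m\ge0}(\theta P)^m(\omega^*-\mathbf 1).$$
Then $\omega\ge\omega^*$ and $P\omega\le\mathbf 1+(\omega-\mathbf 1)/\theta\le\omega/\theta$. By (7), $l_-(\bar\omega-\overline{\omega^*})\le\frac43\theta\mu$. Thus $l_-(\bar\omega-1)\le\frac43\mu$, and (20) gives $Y_\omega\le(1+2\theta)Y$.

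By Cauchy–Schwarz,
$$\Big\|\sum_{t,j}R_t(i,j)w_t^j\Big\|^2\le\frac{\Lambda\omega_i}\theta\sum_{t,j}|R_t(i,j)|\frac{\|w_t^j\|^2}{\omega_j}.$$
Dividing by $\omega_i$, averaging over $i$, and using the column sums in (3) proves (8).

(2) Take $\omega_i=\min\{\omega_i^*,\kappa/\theta\}$. Since $\|\cdot\|_\omega\le\|\cdot\|\le\sqrt{\kappa/\theta}\,\|\cdot\|_\omega$, Lemma 1 and Cauchy–Schwarz give (8). Moreover, $Y(\omega_i-\omega_i^*)^2/\omega_i\le\theta s_i^2/\kappa$ and $l_-/\beta\le\kappa$. Now apply (20).

(3) This follows from Lemma 1, Cauchy–Schwarz and (9). ∎

### Proof of Lemma 5

Let $\operatorname{dist}(i,j)$ be the length of a shortest path from $j$ to $i$. By the definition of $Q_t$, the entry $H_t(i,j)$ vanishes for $t<\operatorname{dist}(i,j)$ and is positive for $t=\operatorname{dist}(i,j)$.

The space $U'$ serves to pass the signs between agents. Give it an orthonormal basis $\phi'(j,m)$, $m<N$. At local time $m<N$, let the $U'$-component of the noise of agent $j$ be $\sqrt\epsilon\,\sigma\iota_m^j\phi'(j,m)$, and let it be zero at other times.

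On $U'$ the algorithm is linear. A unit impulse at agent $j$ produces the value $X_t(i,j)$ at agent $i$ after $t$ steps, where, as formal power series,
$$\sum_tX_tq^t=\sum_{m\ge1}\tau^{m-1}\Big(-\alpha q\sum_tH_tq^t\Big)^m .$$
By the first paragraph and the triangle inequality, the $(i,j)$ entry of $(q\sum_tH_tq^t)^m$ begins with a positive multiple of $q^{m+\operatorname{dist}(i,j)}$. Hence, for $t>D$, $X_t(i,j)$ is a nonzero polynomial in $\tau$. Choose $\tau\in[\mu,l]$ outside the countably many roots.

Lemmas 2–4, applied to the scalar costs $\tau x^2/2$ with i.i.d. noise, show that $\sum_tX_t(i,j)^2<\infty$. The $X_t(i,j)$ are the coefficients of a rational function, so they decay geometrically. Choose $N'>N$ such that, for all $i,j$,
$$\sum_{t\ge N'}|X_t(i,j)|<\min_{D<t\le N}|X_t(i,j)| .$$
At a local time $k$ with $m+D<k<N$, the current epoch then dominates the coordinate $\phi'(j,m)$ of the iterate $x$ of agent $i$. Therefore
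$$\iota_m^j=\operatorname{sign}\left(X_{k-m}(i,j)\,\langle x,\phi'(j,m)\rangle\right).$$

Let $\xi_k^i$ consist of the time and the current sign of agent $i$. On any input $x$, the oracle computes $\mathcal I_k$ by the last formula, with $\operatorname{sign}0=1$, and outputs (11) as the $U$-component of its noise. For every $x$, the total noise is a fair sign times a vector of norm $\sigma$ or $0$. Hence Assumption 4 holds. ∎

### Proof of Lemma 6

**Preliminaries.** Since $|R_t(i,j)|=c$ for $t<\operatorname{dist}(i,j)$, condition (3) bounds the average distance to or from any agent by $\Lambda/(nc)$. Averaging the triangle inequality over the intermediate agent gives $D\le2\Lambda/(nc)$, that is,
$$\gamma lD\le2\epsilon.\tag{21}$$
Also, (14) holds with $\nu=\epsilon$.

Put $\varrho=1-\gamma b$. Solving (12) gives
$$\tilde z_k=-\frac\gamma n\sum_{t<k}\sum_j\varrho^t(1+\vartheta_{t,j})\,\zeta^j_{k-1-t},\qquad\vartheta_{t,j}=-\alpha l_+\sum_{t'<t}\varrho^{-1-t'}\sum_iR_{t'}(i,j).$$
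By (3) and (14), $|\vartheta_{t,j}|\le2\epsilon$. Since $\gamma^2\sigma^2/n=2\gamma bY$, orthogonality gives $\|\tilde z_k\|^2\le(1+C\epsilon)Y\le2Y$.

The coefficients in $\tilde z_k$ and $e_k^i$ are absolutely summable, so both vectors are surely bounded, independently of $k$ and $N$. At good times, discarding the noise of earlier epochs changes them by $o(1)$ as $N\to\infty$, uniformly. We discard it when estimating inner products. For large $N$, the resulting errors are absorbed into the tolerances below, which are positive and independent of $N$.

**Comparing two histories.** Fix $i$. Let $(z,e)$ and $(z',e')$ be the values of $(\tilde z,e^i)$ for two sign histories, at good local times $k$ and $k'$. Let $T\le\min\{k,k'\}$ be the largest integer such that the signs agree at all local times before $T$, and put $m=\max\{k,k'\}-T$.

By (11), noise vectors with different agents or local times are orthogonal. Those with the same agent and local time are equal before time $T$ and orthogonal after time $T+D$. By (21), the $D+1$ times in between contribute at most $C\epsilon Y$ in absolute value to $\langle z,z'\rangle$. The times before $T$ contribute at least
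$$(1-C\epsilon)\,2\gamma bY\,\frac{\varrho^{k+k'-2T}-\varrho^{k+k'}}{1-\varrho^2}.$$
For large $N$, it follows that
$$\langle z,z'\rangle\ge Y(\varrho^{2m}-C\epsilon).\tag{22}$$

Next, $\langle e,e'\rangle\le s_i^2$ always. In the vector with the larger local time, only lags $t\ge m-1-D$ contribute to this product. Let $m_0=D+1+\lceil\ln(2\Lambda)/(1-\lambda)\rceil$. For $m\ge m_0$, the contributing part has norm at most
$$\alpha\sigma\Lambda\lambda^{m-1-D}\le s_i\lambda^{m-m_0}\le s_i\varrho^{2(m-m_0)}.$$
By (14) and (21), $\gamma bm_0\le C\delta$. Hence, for every $m$,
$$\langle e,e'\rangle\le s_i^2\varrho^{2\max\{m-m_0,0\}}\le s_i^2(\varrho^{2m}+C\delta).\tag{23}$$

Every coefficient of $z$ and $z'$ is at most $2\gamma/n$ in absolute value, and the absolute coefficients of $e$ or $e'$ sum to at most $\alpha\Lambda$. So
$$|\langle e,z'\rangle|+|\langle z,e'\rangle|\le C\epsilon Z/\kappa.\tag{24}$$

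For a single history, all noise vectors of the epoch are orthogonal. Thus $\big||z|^2-Y\big|\le C\epsilon Y$ and $\big||e|^2-s_i^2\big|\le C\epsilon s_i^2$. Together with (24), this proves $\|\tilde{\mathbf x}_k\|^2\ge(1-C\epsilon)\mathcal E$ at good times.

**The costs.** Put $\tilde w=\frac12(e-(\omega_i^*-1)z)$. Then the reference values satisfy $\tilde u=\mu\tilde x+2l_-\tilde w$ and $\tilde x-\tilde w=\frac12(e+(\omega_i^*+1)z)$. For two histories,
$$4\langle\tilde w,\tilde x'-\tilde w'\rangle=\langle e,e'\rangle-\frac{s_i^2}Y\langle z,z'\rangle+(\omega_i^*+1)\langle e,z'\rangle-(\omega_i^*-1)\langle z,e'\rangle .$$
With a suitable constant in $\eta_i$, this is at most $\eta_i/2$ by (22)–(24). When the two histories and times coincide, it is also at least $-\eta_i/2$.

Let $K_i$ be the closed convex hull of $0$ and all values of $\tilde w$ at good times. The two bounds give, at every good time,
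$$4\langle w-\tilde w,\tilde x-\tilde w\rangle\le\eta_i\qquad\text{for all }w\in K_i.\tag{25}$$
Define
$$\varphi_i(x)=\frac\mu2|x|^2+l_-\max_{w\in K_i}\left(2\langle w,x\rangle-|w|^2\right).$$
This function is $\mu$-strongly-convex. Its gradient is $\mu x+2l_-w$, where $w$ is the projection of $x$ on $K_i$. The gradient is therefore $l$-Lipschitz and vanishes at $0$.

For this $w$, the left side of (13) equals
$$l_-^2\left|2(w-\tilde w)-(x-\tilde x)\right|^2=l_-^2\left(|x-\tilde x|^2+4\langle w-\tilde w,(\tilde x-\tilde w)-(x-w)\rangle\right).$$
At good times $\tilde w\in K_i$, so $\langle w-\tilde w,x-w\rangle\ge0$ by the projection inequality. Then (25) proves (13).

At other times, the last term in the bracket is at most $4|w-\tilde w|^2+4|w-\tilde w|\,|x-\tilde x|$. Since $|w-\tilde w|$ is bounded independently of $k$ and $N$, the remaining claim follows. ∎
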